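\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bT}{\mathbb T}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\BK}{\mathcal B_{K,p}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\e}{\mathrm e}
\newcommand{\pw}[1]{^{\langle #1\rangle}}

\begin{document}
\title{\bf The Linear Representer Theorem for Group Lasso Norms\\ with Logarithmically Many Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a vector-valued reproducing kernel Banach space with the $\ell_{p,1}$-norm, the linear representer theorem holds for all data exactly when the Lebesgue constants of the kernel are at most $1$. For separable kernels, this condition depends neither on $p$ nor on the number $n$ of tasks. We ask how many noisy tasks make the theorem true for the data actually observed. For the Laplace kernel and rougher Mat\'ern kernels on a periodic grid of $m$ points in any dimension $d\ge2$, the condition fails, yet the group lasso has a sharp threshold at a constant multiple of $\log m$ tasks. Above it, with high probability, the minimal norm interpolant is unique and has its centers at the sampling points. For $p$ near $2$ the threshold has order $(\log m)^{\max(1,p/2)}$. For $p$ near $1$ or $\infty$, and for smoother Mat\'ern kernels, adding tasks does not restore the theorem. We also prove logarithmic upper bounds for regularized least squares and, with sufficiently rough kernels, for scattered and random sampling points.

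\medskip\noindent{\bf Keywords:} reproducing kernel Banach spaces, multi-task learning, group lasso, the representer theorem, sharp thresholds
\end{abstract}

\section{Introduction}

A kernel method learns a function from samples $(x_i,y_i)$, $1\le i\le m$, by balancing the fit to the data against a norm. When $n$ tasks are learned together, each $y_i$ is a vector in $\bR^n$. The group lasso \cite{Yuan} then suggests the scheme
\begin{equation}\label{scheme}
\min\Big\{\frac12\sum_{i=1}^m\|f(x_i)-y_i\|_2^2+\lambda\sum_{t\in X}\|c_t\|_p:\ f=\sum_{t\in X}K(t,\cdot)c_t\Big\},
\end{equation}
or its limiting case, minimal norm interpolation. The centers $t$ range over the whole input space $X$. A linear representer theorem says that they may be placed at the sampling points, which makes the problem finite-dimensional.

Chen, Zhang and Zhang \cite{CZZ} constructed the reproducing kernel Banach spaces (RKBSs) behind (\ref{scheme}). They proved that the linear representer theorem holds for all data if and only if all Lebesgue constants of the kernel are at most $1$, which is their condition ({\bf A4}). Their examples are scalar kernels on the real line multiplied by a matrix. For such a product, ({\bf A4}) is the same condition for every $p$ and every $n$. Thus neither the group norm nor the presence of several tasks has any effect in that theory. We summarize the research closest to ours.
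\begin{enumerate}
\item Lebesgue constants characterize the linear representer theorem and its relaxed form for the $\ell^1$-norm \cite{SZH,LSZ} and for $\ell^p$ quasi-norms \cite{WSZ}. These results concern the worst data.
\item Several channels help sparse recovery on average \cite{GRSV,ER}. Eldar and Rauhut \cite{ER} showed that for independent random coefficients, the $\ell^1$-norm in the analogue of ({\bf A4}) may be replaced by an $\ell^2$-norm. They need a finite dictionary and a bound strictly below $1$ for this norm off the support.
\item Nakhleh, Shenouda and Nowak \cite{NSN} proved that multi-task ReLU interpolation in one variable almost always coincides with a Hilbert space kernel interpolant. In several variables they obtained an approximate equivalence as $n\to\infty$, with a kernel that depends on the solution.
\end{enumerate}

The question of this paper is the following. \emph{When {\rm({\bf A4})} fails, how many tasks are needed for the linear representer theorem to hold for noisy data, and for which $p$?} The idea of passing from $\ell^1$ to $\ell^2$ comes from \cite{ER}, but the results there do not apply. Our dictionary is a continuum, the $\ell^2$-norm in question tends to $1$ at each sampling point, and the coefficients are correlated.

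We answer the question for Mat\'ern kernels of smoothness $0<\nu\le1/2$ on a periodic grid in dimension $d\ge2$. Section 3 shows that interpolation on the grid violates ({\bf A4}) but contracts every Fourier mode. Section 4 contains the main result: for $p=2$, the probability that the representer theorem holds jumps from $0$ to $1$ at
$$
n=\frac{\log m}{I_*},
$$
where $I_*=I_*(d,\nu)$ is given by a variational formula. Above this threshold, the group lasso over all centers returns exactly the Hilbert space interpolant of each task. The threshold has order $(\log m)^{\max(1,p/2)}$ for $p$ near $2$. No number of tasks suffices for $p$ near $1$ or $\infty$, and the restriction $\nu\le1/2$ is necessary. Section 5 treats the regularized scheme (\ref{scheme}). In Section 6 we prove that $O(\log m)$ tasks also suffice at quasi-uniform and at random points, for explicit rough kernels. We do not determine the exact set of good exponents $p$, and for the Laplace kernel itself we treat only grids.

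\section{Preliminaries and Notations}

All spaces are real, $1\le p\le\infty$, and $1/p+1/q=1$. We write $a\pw r=\operatorname{sgn}(a)|a|^r$ and apply this to vectors coordinatewise. For $1<p<\infty$, the Mazur map $z\mapsto z\pw{p-1}$ is uniformly continuous from bounded subsets of $\ell^p$ to $\ell^q$. Where $\|\cdot\|_p$ is differentiable, $J_p(z)$ denotes its gradient. Thus $\|J_p(z)\|_q=1$ and $\langle J_p(z),z\rangle=\|z\|_p$, and $J_p(z)=(z/\|z\|_p)\pw{p-1}$ when $1<p<\infty$. The letters $c,C$ denote positive constants independent of $m$ and $n$.

\subsection{The representer theorem at given data}

Let $K$ be a bounded, strictly positive definite kernel on $X$. Following \cite{CZZ}, set
$$
\BK:=\Big\{f=\sum_{t\in X}K(t,\cdot)c_t:\ c_t\in\bR^n,\ \ \|f\|:=\sum_{t\in X}\|c_t\|_p<\infty\Big\}.
$$
All our kernels have everywhere positive Fourier transforms, so $f$ determines its coefficients. This is the RKBS of the multi-task kernel $KI_n$.

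For distinct points $\x=(x_i)$, let $K[\x]=[K(x_i,x_j)]$ and $K_\x(t)=(K(t,x_i))_i$, and put
$$
u(t):=K[\x]^{-1}K_\x(t).
$$
Condition ({\bf A4}) states that $\|u(t)\|_1\le1$ for all $\x$ and $t$. Let $\mathcal S^\x$ consist of the functions $\sum_iK(x_i,\cdot)c_i$. It contains exactly one interpolant $f_\y$ of the data $\y=(y_i)$, with coefficients $(c_i)=K[\x]^{-1}\y$. Each component of $f_\y$ is the minimal norm interpolant of its own task in the reproducing kernel Hilbert space $\mathcal H_K$.

\begin{Def}
The linear representer theorem \textbf{holds at} $(\x,\y)$ if $f_\y$ has minimal norm among the interpolants in $\BK$. Otherwise it \textbf{fails}. It \textbf{holds strictly} if $f_\y$ is the only minimizer.
\end{Def}

The next lemma is the standard dual certificate argument \cite{Fuchs,ER} in the present setting.

\begin{Lem}\label{cert}
Let $f=\sum_iK(x_i,\cdot)c_i$, suppose that every $v_i:=J_p(c_i)$ exists, and set $Q(t):=\sum_iu_i(t)v_i$.
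\begin{enumerate}
\item[(i)] If $\|Q(t)\|_q<1$ for all $t\notin\x$, the linear representer theorem holds strictly at $(\x,f(\x))$.
\item[(ii)] If $\|Q(t)\|_q>1$ for some $t$, it fails at $(\x,f(\x))$.
\item[(iii)] If the hypothesis of (i) holds and $K[\x](\y-f(\x))=\lambda v$ with $\lambda>0$, then $f$ is the only minimizer of (\ref{scheme}).
\end{enumerate}
\end{Lem}
\begin{proof}
Let $f'=\sum_tK(t,\cdot)a_t$. Then $K[\x]^{-1}f'(\x)=\sum_tu(t)a_t$, and hence
\begin{equation}\label{pair}
\langle K[\x]^{-1}v,f'(\x)\rangle=\sum_t\langle Q(t),a_t\rangle .
\end{equation}
This equals $\|f\|$ when $f'(\x)=f(\x)$. Under the hypothesis of (i) it is at most $\|f'\|$, with strict inequality unless $f'\in\mathcal S^\x$. This proves (i).

In (iii), by (\ref{pair}), the objective at $f'$ exceeds the objective at $f$ by
$$
\frac12\sum_i\|f'(x_i)-f(x_i)\|_2^2+\lambda\Big(\|f'\|-\sum_t\langle Q(t),a_t\rangle\Big),
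$$
which is positive unless $f'=f$.

For (ii), choose $a$ with $\|a\|_p=1<\langle Q(t),a\rangle$. The function with coefficient $\delta a$ at $t$ and $c_i-\delta u_i(t)a$ at $x_i$ agrees with $f$ on $\x$. Its norm is $\|f\|+\delta(1-\langle Q(t),a\rangle)+o(\delta)$ as $\delta\downarrow0$.
\end{proof}

\subsection{Preliminaries on probability}

We use three known facts.
\begin{enumerate}
\item[({\bf P1})] An $l$-Lipschitz function $Y$ of a standard Gaussian vector has variance at most $l^2$, and $\bP(Y>\bE Y+t)\le\exp(-t^2/2l^2)$ for $t>0$; see \cite{BLM}.
\item[({\bf P2})] Let $p<\infty$, and let $Y_1,\dots,Y_n$ be independent copies of a variable with $\|Y\|_{L^r}\le C_0r^{p/2}$ for all $r\ge1$. Their average differs from $\bE Y$ by more than $\delta$ with probability at most $2\exp(-cn^{\min(1,2/p)})$, where $c=c(p,C_0,\delta)$. This is Bernstein's inequality for $p\le2$; see \cite{GSS} for $p>2$.
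\item[({\bf P3})] For a fixed number of independent standard Gaussian vectors $\xi_j\in\bR^n$, the matrix $n^{-1}[\langle\xi_j,\xi_k\rangle]$ satisfies the large deviation principle with speed $n$ and rate
$$
H(A):=\tfrac12\big(\operatorname{tr}(A-I)-\log\det A\big),
$$
where $H(A)=\infty$ unless $A$ is positive definite. This is Cram\'er's theorem \cite{DZ}.
\end{enumerate}

\section{Mat\'ern Interpolation on a Grid}

In Sections 3--5, $X=\bT^d=\bR^d/\bZ^d$ with $d\ge2$. Write $\e(r)=\exp(2\pi\mathrm ir)$. For fixed $\kappa,\nu>0$, the periodic Mat\'ern kernel is
$$
K(x,x')=\sum_{k\in\bZ^d}(\kappa^2+|k|^2)^{-s}\,\e(k\cdot(x-x')),\qquad s=\nu+d/2 .
$$
When $\nu=1/2$, it is a multiple of the periodized Laplace kernel $\exp(-2\pi\kappa|x-x'|)$. Except in Proposition \ref{smooth}, we assume $0<\nu\le1/2$. The sampling points are $x_i=i/N$ for $i\in\Gamma:=(\bZ/N\bZ)^d$, so $m=N^d$. Limits are taken as $N\to\infty$, with $n=n(N)$ arbitrary. ``With high probability'' means with probability tending to $1$.

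\subsection{Fourier multipliers}

For a periodic function $\varphi(\theta)=\sum_{j\in\bZ^d}\varphi_j\e(j\cdot\theta)$ and a field $z$ on $\Gamma$, put $(\varphi(D)z)_i=\sum_j\varphi_jz_{i+j}$. This operator multiplies the character $i\mapsto\e(\theta\cdot i)$ by $\varphi(\theta)$, for $\theta\in N^{-1}\bZ^d/\bZ^d$. Denote by $\Av$ the average over these $m$ frequencies. On fields with values in any normed space, the norm of $\varphi(D)$ for the supremum norm is at most $\|\varphi\|_W:=\sum_j|\varphi_j|$. By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{equation}\label{tail}
\sum_{|j|\ge r}|\varphi_j|\le C(1+r)^{-d/2}\|\varphi\|_{C^d},\qquad r\ge0 .
\end{equation}
In particular, bounded subsets of $C^d(\bT^d)$ are relatively compact for $\|\cdot\|_W$.

Let $\Pi=[-\frac12,\frac12]^d$ and $a(\theta)=(\kappa^2/N^2+|\theta|^2)^{-s}$. For $\tau\in\Pi$ define
$$
b(\theta)=\Big(\sum_{\eta\in\bZ^d}a(\theta+\eta)\Big)^{-1},\qquad
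M_\tau(\theta)=b(\theta)\sum_{\eta\in\bZ^d}a(\theta+\eta)\,\e((\theta+\eta)\cdot\tau).
$$
Applying the kernel to a character gives
\begin{equation}\label{mult}
K[\x]^{-1}=N^{2\nu}b(D),\qquad \sum_{j\in\Gamma}u_j\Big(\frac{i+\tau}N\Big)z_j=(M_\tau(D)z)_i .
\end{equation}
Such formulas are classical in cardinal interpolation \cite{Schoenberg,MN}, and Bejancu \cite{Bejancu} bounded the Lebesgue constants of Mat\'ern interpolation on scaled grids. We need estimates that stay sharp as $\tau\to0$. For $\tau\ne0$ put
$$
\alpha_\tau=|\tau|^{2\nu},\qquad W_\tau=(M_\tau-1)/\alpha_\tau .
$$

\begin{Lem}\label{symbol}
The following statements hold uniformly in $N$ and $\tau\in\Pi\setminus\{0\}$.
\begin{enumerate}
\item[(i)] The functions $b$ and $W_\tau$ are bounded in $C^d$. They converge in $\|\cdot\|_W$ to limits $b^\infty$ and $W_\tau^\infty$ that do not depend on $\kappa$. On $\Pi$, $b^\infty(\theta)$ is comparable to $|\theta|^{2s}$.
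\item[(ii)] $1-|M_\tau(\theta)|^2\ge c\,\alpha_\tau b(\theta)$.
\end{enumerate}
Moreover, $M_\tau^\infty:=1+\alpha_\tau W^\infty_\tau$ satisfies $\|M^\infty_\tau\|_W>1$ for each such $\tau$.
\end{Lem}
\begin{proof}
On $(-\frac34,\frac34)^d$ write
\begin{equation}\label{split}
b=\frac{a^{-1}}{1+a^{-1}\Sigma},\qquad M_\tau-1=\frac{\e(\theta\cdot\tau)-1+a^{-1}\Sigma_\tau}{1+a^{-1}\Sigma},
\end{equation}
where $\Sigma=\sum_{\eta\ne0}a(\theta+\eta)$ and $\Sigma_\tau=\sum_{\eta\ne0}a(\theta+\eta)(\e((\theta+\eta)\cdot\tau)-1)$. Since $2s>d$, the function $|\cdot|^{2s}$ is $C^d$ on $\bR^{d+1}$, so $a^{-1}$ is bounded in $C^d$. For $\eta\ne0$, the $C^d$-norm of $a(\theta+\eta)$ is $O(|\eta|^{-2s})$. As $a$ is even, that of $a(\theta+\eta)-a(\theta-\eta)$ is $O(|\eta|^{-2s-1})$. Now use
$$
\e((\theta+\eta)\cdot\tau)-1=(\e(\theta\cdot\tau)-1)\e(\eta\cdot\tau)+(\cos2\pi\eta\cdot\tau-1)+\mathrm i\sin2\pi\eta\cdot\tau,
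$$
and pair $\eta$ with $-\eta$ in the sine terms. We get
$$
\|\Sigma_\tau\|_{C^d}\le C|\tau|+C\sum_{\eta\ne0}|\eta|^{-2s}\min(1,|\eta|^2|\tau|^2)\le C\alpha_\tau ,
$$
because $\nu\le1/2$. This proves the bounds in (i). Replacing $\kappa/N$ by $0$ in (\ref{split}) defines the limits. It changes $a^{-1}$ by $o(1)$, and $\Sigma$ and $\Sigma_\tau/\alpha_\tau$ by $O(N^{-2})$. The convergence is therefore uniform in $\theta$ and $\tau$, and it holds in $\|\cdot\|_W$ by (\ref{tail}).

For (ii), let $\theta\in\Pi$. The weights $\pi_\eta=b(\theta)a(\theta+\eta)$ sum to $1$. They satisfy $\pi_0\ge c$, and $\pi_\eta\ge c\,b(\theta)|\eta|^{-2s}$ for $\eta\ne0$. Therefore
$$
1-|M_\tau(\theta)|^2=\sum_{\eta,\eta'}\pi_\eta\pi_{\eta'}(1-\cos2\pi(\eta-\eta')\cdot\tau)\ge c\,b(\theta)\sum_{\eta\ne0}\frac{1-\cos2\pi\eta\cdot\tau}{|\eta|^{2s}} .
$$
The last sum is continuous and positive on $\Pi\setminus\{0\}$. For small $\tau$, the ball with center $\tau/(2|\tau|^2)$ and radius $1/(4|\tau|)$ contains at least $c|\tau|^{-d}$ lattice points, and the cosine is nonpositive at each. The sum is thus at least $c|\tau|^{2s-d}=c\alpha_\tau$.

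Finally, (\ref{split}) gives $M_\tau^\infty(\theta)=\e(\theta\cdot\tau)+O(|\theta|^{2s})$, and $2s>2$ because $d\ge2$. The Fourier coefficients $\ell_j$ of $M^\infty_\tau$ are real and sum to $1$. If $\sum|\ell_j|=1$, they are nonnegative, and
$$
\sum_{j,k}\ell_j\ell_k(1-\cos2\pi(j-k)\cdot\theta)=1-|M_\tau^\infty(\theta)|^2=o(|\theta|^2).
$$
Then only one $\ell_j$ is nonzero, so $M^\infty_\tau(\theta)=\e(j\cdot\theta)$. This is impossible since $\tau\notin\bZ^d$.
\end{proof}

Fix $\tau_0\in\Pi\setminus\{0\}$, and from now on let $\ell_j$ be the Fourier coefficients of $M_{\tau_0}^\infty$. Choose $\gamma>0$ and a finite set $F\subseteq\bZ^d$ on which $\ell_j\ne0$, such that
$$
\sum_{j\in F}|\ell_j|-\sum_{j\notin F}|\ell_j|>1+2\gamma .
$$
Put $\sigma_j=\operatorname{sgn}\ell_j$. By (\ref{mult}), ({\bf A4}) is violated on every sufficiently fine grid. More precisely, Lemma \ref{cert}(ii) shows that for large $N$ the linear representer theorem fails as soon as
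\begin{equation}\label{fail}
\Big\|\sum_{j\in F}\ell_jv_{i+j}\Big\|_q\ge\sum_{j\in F}|\ell_j|-\gamma\quad\text{for some }i\in\Gamma .
\end{equation}

Let $B$ be the convolution operator on $\ell^2(\bZ^d)$ with symbol $b^\infty$. It is bounded, self-adjoint and injective, so it maps the finitely supported sequences onto a dense subspace. We may therefore fix a finitely supported $\psi$ with
\begin{equation}\label{psi}
\|\psi\|_2=1,\qquad \sigma_j(B\psi)_j>0\quad\text{for all }j\in F.
\end{equation}

\subsection{Noisy data}

The observations are
\begin{equation}\label{data}
y_i=f^*(x_i)+\xi_i,
\end{equation}
where the $\xi_i$ are independent standard Gaussian vectors in $\bR^n$. Any other positive noise level reduces to this one by scaling. In Sections 3--5, the $n$ components of $f^*$ are arbitrary deterministic functions whose supremum norms and Lipschitz constants are at most a fixed number $L$. The tasks need not be related, and they may also all have the same target.

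Put $\tilde b=b/(\Av b^2)^{1/2}$, $z=\tilde b(D)\y$ and $g=\tilde b(D)\xi$. By (\ref{mult}), the vectors in Lemma \ref{cert} for $f=f_\y$ are $v_i=J_p(z_i)$, and they exist almost surely. The $n$ components of $g$ are independent stationary Gaussian fields of variance $1$. Each entry of $b(D)f^*(\x)$ is bounded by $L\,b(0)+L\sum_j|b_j|\min(2,|j|/N)$. Hence, by (\ref{tail}),
\begin{equation}\label{signal}
\max_i\|z_i-g_i\|_\infty=o(1).
\end{equation}

For $1<p<\infty$, let $\mu_p$ be the $p$-th absolute moment of a standard Gaussian variable, and put $Z_i=(n^{-1/p}g_i)\pw{p-1}$. By (\ref{signal}) and the continuity of the Mazur map, for each $\varepsilon>0$ there is $\delta>0$ such that, for large $N$,
\begin{equation}\label{mazur}
\big|n^{-1}\|g_i\|_p^p-\mu_p\big|\le\delta\quad\Longrightarrow\quad\|\mu_p^{1/q}v_i-Z_i\|_q\le\varepsilon .
\end{equation}

\section{The Number of Tasks}

\subsection{Many tasks}

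For $1<q<\infty$, $\tau\in\Pi\setminus\{0\}$ and a field $V:\Gamma\to\bR^n$, set $V'=W_\tau(D)V$ and
\begin{equation}\label{Psi}
\Psi_{i,\tau}(V):=\frac{\|(M_\tau(D)V)_i\|_q^q-\|V_i\|_q^q}{\alpha_\tau}
=q\int_0^1\big\langle(V_i+r\alpha_\tau V_i')\pw{q-1},V_i'\big\rangle\,dr .
\end{equation}
By Lemma \ref{cert} and (\ref{mult}), the linear representer theorem holds strictly if all $\Psi_{i,\tau}(v)$ are negative, and it fails if one is positive. The division by $\alpha_\tau$ gives a margin that does not vanish near the sampling points.

\begin{Prop}\label{upper}
There is $\delta_0=\delta_0(d,\nu,\kappa)>0$ with the following property. If $|p-2|\le\delta_0$ and $n\ge C(\log m)^{\max(1,p/2)}$, then with high probability the linear representer theorem holds strictly.
\end{Prop}
\begin{proof}
The variable $\Psi_{i,\tau}(Z)$ is the average of $n$ independent copies of
$$
Y=h_q\big(G_i\pw{p-1},(W_\tau(D)G\pw{p-1})_i\big),\qquad h_q(t,t')=qt'\int_0^1(t+r\alpha_\tau t')\pw{q-1}dr,
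$$
where $G$ is one component of $g$. For $p=2$, Lemma \ref{symbol}(ii) gives
$$
\bE Y=\alpha_\tau^{-1}\Av\big((|M_\tau|^2-1)\tilde b^2\big)\le-c\Av(b\tilde b^2)\le-4\gamma_0,
$$
with $\gamma_0>0$ independent of $\tau$ and of large $N$.

As $p\to2$, we have $G_j\pw{p-1}\to G_j$ in $L^3$ and $|h_q-h_2|\le o(1)(1+|t|^3+|t'|^3)$. Since $h_2$ is a quadratic form and $\|W_\tau\|_W\le C$, the mean $\bE Y$ converges to its value at $p=2$, uniformly in $N$ and $\tau$. So $\bE Y\le-3\gamma_0$ for $p$ near $2$. Fix such a $p$.

By Jensen's inequality, $|Y|\le C|G_i|^p+C\sum_j|(W_\tau)_j||G_{i+j}|^p$. Thus $\|Y\|_{L^r}\le Cr^{p/2}$, and ({\bf P2}) applies. The integral in (\ref{Psi}) is uniformly continuous in $(\alpha_\tau,W_\tau,V)$ on bounded sets, for the norms $|\cdot|$, $\|\cdot\|_W$ and $\max_j\|V_j\|_q$. Its modulus of continuity does not depend on $n$, $N$ or $i$.

Given $\delta\in(0,\gamma_0)$, (\ref{tail}) provides a set of at most $C_\delta$ values of $\tau$ whose pairs $(\alpha_\tau,W_\tau)$ are $\delta$-dense among all such pairs. Outside an event of probability at most $C_\delta m\exp(-c_\delta n^{\min(1,2/p)})$, we have
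$$
\big|n^{-1}\|g_i\|_p^p-\mu_p\big|\le\delta\quad\text{and}\quad\Psi_{i,\tau}(Z)\le-2\gamma_0
$$
for all $i$ and all $\tau$ in this set. If $\delta$ is small enough, (\ref{mazur}) and uniform continuity give
$$
\mu_p\Psi_{i,\tau}(v)=\Psi_{i,\tau}(\mu_p^{1/q}v)\le-\gamma_0\quad\text{for all $i$ and $\tau$.}
$$
The exceptional probability tends to $0$ under the hypothesis on $n$.
\end{proof}

\subsection{Few tasks}

With fewer tasks, somewhere on the grid the noise is dominated by a single direction of $\bR^n$. The problem behaves there like a scalar one.

\begin{Prop}\label{lower}
Suppose that $1\le p<\infty$ and $n\le c(\log m)^{\max(1,p/2)}$ with $c$ small enough, or that $p=\infty$ and $n\le\log m$. Then with high probability the linear representer theorem fails.
\end{Prop}
\begin{proof}
Let $e$ maximize $\|e\|_p$ on the Euclidean unit sphere of $\bR^n$. Put $\chi=\|e\|_p=n^{\max(0,1/p-1/2)}$ and $T=\sqrt{\log m}$. For a small $\delta>0$ to be fixed below, the hypothesis lets us assume
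$$
\bE\|g_0\|_p\le\delta T\chi .
$$

Regard $\psi$ from (\ref{psi}) as a field on $\Gamma$, and put $\beta_j=(\tilde b(D)\psi)_j$. By Lemma \ref{symbol}(i), there is $\beta>0$ with $\sigma_j\beta_j\ge\beta$ for $j\in F$ and large $N$. Choose $\Gamma'\subseteq\Gamma$, of size at least a fixed multiple of $m$, such that the translates of $\psi$ by points of $\Gamma'$ have disjoint supports. The variables $\zeta_i=\sum_j\psi_j\langle\xi_{i+j},e\rangle$, $i\in\Gamma'$, are independent and standard Gaussian. Moreover,
$$
g_{i+j}=\zeta_i\beta_je+g'_{i,j},
$$
where $(g'_{i,j})_{j\in F}$ is centered Gaussian and independent of $\zeta_i$. Each $g'_{i,j}$ has covariance at most $I_n$, and $\bE\|g'_{i,j}\|_p\le\bE\|g_0\|_p$. By ({\bf P1}),
$$
\bP(\|g'_{i,j}\|_p>2\delta T\chi)\le m^{-\delta^2/2}.
$$

The number of $i\in\Gamma'$ with $\zeta_i\ge T$ is binomial with mean $k_m=m^{1/2+o(1)}$, so with high probability it exceeds $k_m/2$. Among these $i$, the expected number with $\max_{j\in F}\|g'_{i,j}\|_p>2\delta T\chi$ is $o(k_m)$. Also $\|z_j-g_j\|_p\le\bE\|g_0\|_p$ for large $N$, by (\ref{signal}). Hence with high probability some $i$ satisfies
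$$
\zeta_i\ge T,\qquad\|z_{i+j}-\zeta_i\beta_je\|_p\le3\delta T\chi\quad\text{for all }j\in F.
$$
For this $i$,
$$
\zeta_i\beta_j\langle v_{i+j},e\rangle\ge\|z_{i+j}\|_p-3\delta T\chi\ge\zeta_i|\beta_j|\chi-6\delta T\chi ,
$$
so $\sigma_j\langle v_{i+j},e/\chi\rangle\ge1-6\delta/\beta$. For small $\delta$, pairing with $e/\chi$ gives (\ref{fail}).
\end{proof}

\subsection{The sharp threshold for the group lasso}

Let $p=2$. Identify $W_\tau$ with its sequence of Fourier coefficients, let $e_0$ be the unit sequence at the origin, and put $S_\tau=e_0W_\tau^T+W_\tau e_0^T+\alpha_\tau W_\tau W_\tau^T$. Then
\begin{equation}\label{quad}
\Psi_{i,\tau}(v)=\sum_{j,k\in\bZ^d}(S_\tau)_{jk}\langle v_{i+j},v_{i+k}\rangle .
\end{equation}
By Lemma \ref{symbol}(i), these matrices lie in one compact subset of $\ell^1(\bZ^d\times\bZ^d)$. They converge there to limits $S_\tau^\infty$, uniformly in $\tau$.

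For a bounded, boundedly invertible, positive operator $A$ on $\ell^2(\bZ^d)$, define
$$
R(A)_{jk}=\frac{(BAB)_{jk}}{\sqrt{(BAB)_{jj}(BAB)_{kk}}},\qquad \Phi(A)=\sup_{\tau\ne0}\,\langle S^\infty_\tau,R(A)\rangle,
$$
where the pairing is entrywise. Lemma \ref{symbol}(ii) gives $\Phi(I)<0$. Let $\mathcal A$ be the set of positive definite $A$ for which $A-I$ has finitely many nonzero entries. The function $H$ of ({\bf P3}) is well defined on $\mathcal A$, and we set
\begin{equation}\label{Istar}
I_*:=\inf\{H(A):A\in\mathcal A,\ \Phi(A)>0\}.
\end{equation}
This is the least relative entropy of a local change in the noise covariance that destroys the certificate. It depends only on $d$ and $\nu$.

\begin{Lem}\label{rate}
We have $0<I_*<\infty$. Moreover, $I_\varepsilon:=\inf\{H(A):A\in\mathcal A,\ \Phi(A)\ge-\varepsilon\}$ tends to $I_*$ as $\varepsilon\downarrow0$.
\end{Lem}
\begin{proof}
Each eigenvalue $t$ of $A$ contributes $(t-1-\log t)/2\ge0$ to $H(A)$. If $H(A)$ is small, then $A$ is close to $I$ in norm, and $\Phi(A)<0$. So $I_*>0$.

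For $A=I+t\psi\psi^T$ and $t\to\infty$, (\ref{psi}) gives $R(A)_{jk}\to\sigma_j\sigma_k$ on $F\times F$. Since $R(A)$ is a Gram matrix of unit vectors, $\ell^TR(A)\ell>1$ for large $t$. This means $\langle S^\infty_{\tau_0},R(A)\rangle>0$, so $I_*<\infty$.

Clearly $I_\varepsilon\le I_*$. If the last assertion is false, there are $A_l\in\mathcal A$ and $\tau_l$ with
$$
H(A_l)\le I'<I_*,\qquad \langle S^\infty_{\tau_l},R(A_l)\rangle\ge-1/l .
$$
The spectra of the $A_l$ lie in a fixed compact subset of $(0,\infty)$. Along a subsequence, $A_l\to A$ weakly and $S^\infty_{\tau_l}\to S$ in $\ell^1$. Then $R(A_l)\to R(A)$ entrywise, so $\langle S,R(A)\rangle\ge0>\langle S,R(I)\rangle$. Both correlation matrices have unit diagonal. Therefore $S$ has a nonzero entry off the diagonal.

For finitely supported $\varphi$, the derivative of $\langle S,R(A+t\varphi\varphi^T)\rangle$ at $t=0$ is
$$
\sum_{j,k}S_{jk}\Big(\zeta_j\zeta_k-\tfrac12R(A)_{jk}(\zeta_j^2+\zeta_k^2)\Big),\qquad\zeta_j=\frac{(B\varphi)_j}{\sqrt{(BAB)_{jj}}} .
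$$
This is a continuous quadratic form in $\zeta\in\ell^2$ with the same off-diagonal part as $S$, and the vectors $\zeta$ that occur are dense. So the derivative is nonzero for some $\varphi$. Hence $\langle S,R(A+t\varphi\varphi^T)\rangle>0$ for arbitrarily small $t$ of a suitable sign. For such $t$ and large $l$, we get $\Phi(A_l+t\varphi\varphi^T)>0$, while $H(A_l+t\varphi\varphi^T)\le I'+C|t|<I_*$. This contradicts (\ref{Istar}).
\end{proof}

We can now prove the main result.

\begin{Thm}\label{main}
Let $d\ge2$, $0<\nu\le1/2$, $p=2$ and $0<\delta<1$, and let the data be given by (\ref{data}).
\begin{enumerate}
\item[(i)] If $n\ge(1+\delta)I_*^{-1}\log m$, then with high probability $f_\y$ is the unique minimal norm interpolant in $\mathcal B_{K,2}$.
\item[(ii)] If $n\le(1-\delta)I_*^{-1}\log m$, then with high probability $\mathcal S^\x$ contains no minimal norm interpolant.
\end{enumerate}
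\end{Thm}
\begin{proof}
By Proposition \ref{lower}, we may assume $n\ge c\log m$. For a large constant $C_0$, chi-square tail bounds then show that the event
$$
E=\{\|\xi_i\|_2^2\le C_0n\ \text{ and }\ \|g_i\|_2^2\ge n/C_0\ \text{ for all }i\in\Gamma\}
$$
has high probability.

We first localize. For a fixed integer $r$, let $A^i$ have the entries $n^{-1}\langle\xi_{i+j},\xi_{i+k}\rangle$ when $j,k\in[-r,r]^d$, and agree with $I$ elsewhere. For large $N$, almost surely $A^i\in\mathcal A$. We claim that for every $\varepsilon>0$, if $r$ is large enough and then $N$ is large enough,
\begin{equation}\label{local}
\Big|\sup_{\tau\ne0}\Psi_{i,\tau}(v)-\Phi(A^i)\Big|\le\varepsilon\quad\text{on $E$, for all }i\in\Gamma .
\end{equation}
By compactness in $\ell^1$, the pairs $(j,k)$ outside a fixed finite set contribute at most $\varepsilon/4$ to (\ref{quad}) and to $\langle S_\tau^\infty,R(A^i)\rangle$. On $E$, the entries of $A^i$ and all the numbers $n^{-1}\langle\xi_j,\xi_k\rangle$ are bounded by $C_0$. For $(j,k)$ in the finite set, (\ref{tail}), (\ref{signal}) and Lemma \ref{symbol}(i) therefore show that
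$$
n^{-1}\big\langle(b(D)\y)_{i+j},(b(D)\y)_{i+k}\big\rangle-(BA^iB)_{jk}
$$
is uniformly small for large $r$ and $N$. The same holds for the corresponding diagonal entries, which are bounded below on $E$. So $\langle v_{i+j},v_{i+k}\rangle-R(A^i)_{jk}$ is also uniformly small. Since $S_\tau\to S_\tau^\infty$ uniformly, (\ref{local}) follows.

For (i), use Lemma \ref{rate} to choose $\varepsilon$ with $(1+\delta)I_\varepsilon>I_*$, and fix $r$ for (\ref{local}). By ({\bf P3}),
$$
\bP\big(\Phi(A^i)\ge-\varepsilon\text{ for some }i\big)\le m\,\bP\big(H(A^0)\ge I_\varepsilon\big)\le m\exp(-n(I_\varepsilon-o(1)))\to0 .
$$
By (\ref{local}), all $\Psi_{i,\tau}(v)$ are negative with high probability.

For (ii), choose $A\in\mathcal A$ with $\Phi(A)>0$ and $(1-\delta)H(A)<I_*$, and put $\varepsilon=\Phi(A)/2$. Take $r$ so large that (\ref{local}) holds and the nonzero entries of $A-I$ have indices in $[-r,r]^d$. The function $\Phi$ is continuous on the positive definite matrices of this form. By ({\bf P3}), there is $\beta<1$ such that, for large $N$,
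$$
\bP(\Phi(A^i)>\varepsilon)\ge\exp(-n(H(A)+o(1)))\ge m^{-\beta}.
$$
The grid contains at least $cm$ disjoint translates of the cube, and the corresponding events are independent. With high probability one of them occurs. By (\ref{local}), some $\Psi_{i,\tau}(v)$ is then positive.
\end{proof}

\subsection{Exponents and kernels for which tasks do not help}

The assumptions that $p$ is neither too small nor too large, and that $\nu\le1/2$, cannot be dropped.

\begin{Thm}\label{extreme}
There are $1<p_0<p_1<\infty$ such that for every $p\in[1,p_0]\cup[p_1,\infty]$ and every sequence $n=n(N)$, the linear representer theorem fails with high probability.
\end{Thm}
\begin{proof}
For $p=1$ the tasks decouple, and Proposition \ref{lower} applies to the first one. For other $p$, the same proposition lets us assume $n\to\infty$. We verify (\ref{fail}) at $i=0$. Each component of $(g_j)_{j\in F}$ converges in law to a Gaussian vector $(G_j)_{j\in F}$ with covariance $R(I)$, which is nondegenerate because $B$ is injective.

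Let $1<p<\infty$. By (\ref{mazur}) and Chebyshev's inequality, $\|\sum_F\ell_jv_j\|_q$ converges in probability to
$$
\Lambda(p):=\mu_p^{-1/q}\Big\|\sum_{j\in F}\ell_jG_j\pw{p-1}\Big\|_{L^q}\le\sum_{j\in F}|\ell_j| .
$$
It suffices to show that $\Lambda(p)\to\sum_F|\ell_j|$ as $p\to1$ and as $p\to\infty$. The event that $\sigma_jG_j\ge1$ for all $j\in F$ has a probability $\pi_*>0$. Thus $\Lambda(p)\ge(\pi_*/\mu_p)^{1/q}\sum_F|\ell_j|$, which settles the first limit.

For the second, let $E_j$ be the event that $|G_j|>|G_k|$ for all $k\in F\setminus\{j\}$. Under the probability measure with density $|G_j|^p/\mu_p$, we have $|G_j|\to\infty$ in probability as $p\to\infty$, while $G_k-R(I)_{jk}G_j$ keeps its law. Since $|R(I)_{jk}|<1$, the measure of $E_j$ tends to $1$. So $\mu_p^{-1/q}G_j\pw{p-1}$ differs from its restriction to $E_j$ by $o(1)$ in $L^q$. The $E_j$ are disjoint, whence $\Lambda(p)=(\sum_F|\ell_j|^q)^{1/q}+o(1)\to\sum_F|\ell_j|$.

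Let $p=\infty$. Each $v_j$ is then a signed coordinate vector, and it suffices that the coordinates are distinct for $j\in F$. Let $\rho<1$ bound the absolute correlations of $g$ between distinct points of $F$, for large $N$. Put $T=\sqrt{2\beta\log n}$ with $(1+\rho)/2<\beta<1$. With high probability $\|g_j\|_\infty>T+2$ for all $j\in F$. By (\ref{signal}), $g_j$ then exceeds $T$ in modulus at the coordinate selected by $v_j$. For $j\ne k$, the probability that $g_j$ and $g_k$ both do so at a common coordinate is at most $4n\exp(-T^2/(1+\rho))\to0$.
\end{proof}

\begin{Prop}\label{smooth}
Let $\nu>1/2$, $1<p<\infty$ and $n\ge2$. For large $N$, the linear representer theorem fails almost surely.
\end{Prop}
\begin{proof}
The kernel is now $C^1$. If the theorem holds, then by Lemma \ref{cert}(ii) the function $\langle Q(t),z_0\rangle$ is maximal at $t=0$. Hence
\begin{equation}\label{crit}
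\sum_{j\ne0}\partial_1u_j(0)\,\langle J_p(z_j),z_0\rangle=0 .
\end{equation}
The term $j=0$ is absent because $u_0$ is even.

Apply (\ref{mult}), which holds for every $\nu$, to the character with $\theta=(1/N,0,\dots,0)$. The derivative $\partial_1$ of its interpolant at $0$ is $2\pi\mathrm i\sum_\eta b(\theta)a(\theta+\eta)(1+N\eta_1)=2\pi\mathrm i+O(N^{1-2s})$. So $\partial_1u_j(0)\ne0$ for some $j\ne0$.

For $z_0\ne0$, the function $\langle J_p(\cdot),z_0\rangle$ is real analytic on each open orthant. It is not constant there, since $J_p$ maps the orthant onto an open piece of the strictly convex unit sphere of $\ell^q$. By Fubini's theorem, (\ref{crit}) defines a null set, and $z$ has a density.
\end{proof}

\section{Regularized Learning}

We return to (\ref{scheme}) with $p=2$ and $\nu\le1/2$. The natural unit for $\lambda$ is $\sqrt n\,N^{-2\nu}$. The coefficients now depend nonlinearly on the data, and we find them by a fixed point argument.

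\begin{Thm}\label{reg}
For every $\mu_0>0$ there is $C$ such that, if $n\ge C\log m$, the following holds with high probability. For every $0<\lambda\le\mu_0\sqrt n\,N^{-2\nu}$, the scheme (\ref{scheme}) has a unique minimizer in $\mathcal B_{K,2}$, and it lies in $\mathcal S^\x$.
\end{Thm}
\begin{proof}
Let $\varepsilon>0$ be small. By ({\bf P2}), if $n\ge C_\varepsilon\log m$, then with high probability every entry of $n^{-1}[\langle\xi_i,\xi_j\rangle]-I$ is at most $\varepsilon$ in modulus. We work on this event. Constants below may depend on $\mu_0$, but not on $\lambda$ or $\varepsilon$.

Write $\lambda=\mu\sqrt nN^{-2\nu}$. We seek coefficients $c_i=\sqrt nN^{2\nu}\rho_iv_i$ with $\rho_i>0$ and $\|v_i\|_2=1$. By (\ref{mult}), the equation in Lemma \ref{cert}(iii) becomes
\begin{equation}\label{kkt}
(\operatorname{diag}(\rho_i)+\mu b(D)^2)\,v=b(D)\y/\sqrt n .
\end{equation}
Choose $\rho>0$ such that $T:=(\rho+\mu b^2)^{-1}$ satisfies $\Av(T^2b^2)=1$. This average decreases in $\rho$ and in $\mu$, and $\int(b^\infty)^{-2}=\infty$. So for large $N$ the number $\rho$ exists and lies in a fixed compact subset of $(0,\infty)$. In particular, $T\ge c$ and $\|T\|_{C^d}\le C$.

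Let $v^*=(Tb)(D)\y/\sqrt n$, and let $R$ be the matrix of $(T^2b^2)(D)$, which has unit diagonal. By (\ref{tail}) and (\ref{signal}), $\langle v_i^*,v_j^*\rangle=R_{ij}+O(\varepsilon)$ for large $N$. For $\zeta\in\bR^\Gamma$ with $\|\zeta\|_\infty$ small, the solution of (\ref{kkt}) with $\rho_i=\rho+\zeta_i$ is $v(\zeta)=(I+T(D)\operatorname{diag}\zeta)^{-1}v^*$. The Neumann series gives
$$
\|v_i(\zeta)\|_2^2=1-2(\Theta\zeta)_i+O(\varepsilon+\|\zeta\|_\infty^2),
$$
where $\Theta$ is the entrywise product of the matrices $T(D)$ and $R$. The symbol of $\Theta$ is
$$
\theta\mapsto\Av_{\theta'}\big(T(\theta-\theta')\,(T^2b^2)(\theta')\big),
$$
a convex combination of translates of $T$. Its reciprocal is bounded in $C^d$, so $\|\Theta^{-1}\|_{\infty\to\infty}\le C$. The continuous map
$$
\zeta\mapsto\zeta+(2\Theta)^{-1}\big(\|v_i(\zeta)\|_2^2-1\big)_{i\in\Gamma}
$$
therefore takes values of norm at most $C_1(\varepsilon+\|\zeta\|^2_\infty)$. For small $\varepsilon$ it preserves the cube $\|\zeta\|_\infty\le2C_1\varepsilon$, and Brouwer's theorem gives a fixed point.

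At the fixed point, $v=v(\zeta)$ consists of unit vectors and solves (\ref{kkt}) with all $\rho_i>0$. Also $\langle v_i,v_j\rangle=R_{ij}+O(\varepsilon)$. By (\ref{quad}) and Lemma \ref{symbol}(ii),
$$
\Psi_{i,\tau}(v)=\alpha_\tau^{-1}\Av\big((|M_\tau|^2-1)T^2b^2\big)+O(\varepsilon)\le-c+O(\varepsilon)<0
$$
for small $\varepsilon$. Lemma \ref{cert}(iii) completes the proof.
\end{proof}

\section{Scattered Sampling Points}

For rough enough kernels, no symmetry of the sampling points is needed. Let $X=[0,1]^d$, $p=2$, and
\begin{equation}\label{mix}
K(x,x')=1-\omega(|x-x'|),\qquad\omega(r)=\int_0^\infty(1-\exp(-\sigma r^2))\,d\mu(\sigma),
\end{equation}
where $\mu$ is a probability measure on $(0,\infty)$ and $\omega(r)/\sqrt r$ is nonincreasing. Let $\Delta=\min_{i\ne j}|x_i-x_j|$ and $h=\max_{t\in X}\min_i|t-x_i|$, so that $\Delta\le2h$. We assume, for a small $\varepsilon>0$, that
\begin{equation}\label{flat}
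h\le\varepsilon,\qquad\omega(h/\varepsilon)\le(1+\varepsilon)\,\omega(\varepsilon\Delta).
\end{equation}
The kernel then splits into a smooth part and a narrow spike. Kernels of that shape were used in \cite{Haas} to study overfitting, and the use of Gaussian mixtures to bound $K[\x]^{-1}$ goes back to \cite{NW}.

In the next lemma and theorem, constants depend only on $d$. Let $e_i$ be the coordinate vectors of $\bR^m$, and put
$$
\Omega=\omega(\Delta),\qquad P=\Omega K[\x]^{-1},\qquad w^i=e_i-Pe_i .
$$

\begin{Lem}\label{scat}
Assume (\ref{flat}) with $\varepsilon$ small. Then $\|P\|_{2\to2}\le1+C\varepsilon$ and $\|w^i\|_2\le C\sqrt\varepsilon$. Let $x_i$ be a sampling point nearest to $t\notin\x$, and put $r=|t-x_i|$ and $\alpha=\omega(r)/\Omega$. Then $0<\alpha\le1+\varepsilon$ and
$$
u(t)=(1-\alpha)e_i+\alpha w(t),\qquad\text{where}\quad\|w(t)-w^i\|_2^2\le C\min(\varepsilon,r/\Delta).
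$$
\end{Lem}
\begin{proof}
Split $\mu$ into its parts on $(0,U)$ and $[U,\infty)$, where $U=1/(\varepsilon\Delta^2)$. This gives $K=K_0+K_1$ and $\omega=\omega_0+\omega_1$. Put $\Omega_1=\mu[U,\infty)$. Since $\sigma/U\le2(1-\exp(-\sigma/U))$ for $\sigma\le U$, every $\rho>0$ satisfies
$$
\omega_0(\rho)\le2U\rho^2\omega(U^{-1/2})\le2U\rho^2\Omega .
$$
Thus $\Omega/(1+\varepsilon)\le\omega(\varepsilon\Delta)\le2\varepsilon\Omega+\Omega_1$. Also $\omega_1(\rho)\ge(1-\exp(-1/\varepsilon))\Omega_1$ for $\rho\ge\Delta$. It follows that $\Omega_1=(1+O(\varepsilon))\Omega$ and $\omega_0(h/\varepsilon)=O(\varepsilon\Omega)$. With $\chi=\min(1,r/(\varepsilon\Delta))$, we obtain
\begin{equation}\label{chi}
\omega_0(r)\le C\varepsilon\Omega\chi^2,\qquad\tfrac12\sqrt\chi\le\alpha\le1+\varepsilon .
\end{equation}

At most $(2k+1)^d$ sampling points lie within $k\Delta$ of $x_i$, so
\begin{equation}\label{pack}
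\sum_{j\ne i}\exp(-U|x_i-x_j|^2/8)=O(\varepsilon).
\end{equation}
By Gershgorin's theorem, $K[\x]\succeq K_1[\x]\succeq(1-C\varepsilon)\Omega I$. This bounds $\|P\|$.

The cube contains a segment of length $h/(2\varepsilon)$ starting at $x_i$. Hence there are $k\ge c/\varepsilon$ other sampling points within that distance of $x_i$. Let $a$ be $e_i$ minus the average of their coordinate vectors. Since $a_i=1$ and $\sum_ja_j=0$,
$$
\frac1{(K[\x]^{-1})_{ii}}\le a^TK[\x]a=-\sum_{j,l}a_ja_l\,\omega(|x_j-x_l|)\le2(1+\varepsilon)\Omega-(1-1/k)\Omega .
$$
So $P_{ii}\ge1-C\varepsilon$, and $\|w^i\|_2^2=1-2P_{ii}+\|Pe_i\|_2^2\le C\varepsilon$.

Write $K_\x(t)-K_\x(x_i)=d^0+d^1$ according to $K=K_0+K_1$. The vector $d^0$ consists of values of $K_0(t,\cdot)-K_0(x_i,\cdot)$. This function has squared norm $2\omega_0(r)$ in $\mathcal H_{K_0}$, and at most that in $\mathcal H_K$ \cite{Aronszajn}. Therefore
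$$
\|K[\x]^{-1}d^0\|_2^2\le\|K[\x]^{-1}\|\cdot2\omega_0(r)\le C\varepsilon\chi^2 .
$$
Next, $d^1_i=-\alpha\Omega+\omega_0(r)$. For $j\ne i$, the segment $[x_i,t]$ stays at distance at least $|x_i-x_j|/2$ from $x_j$. On it, for $\sigma\ge U$, both $\exp(-\sigma|\cdot-x_j|^2)$ and $\Delta/4$ times the length of its gradient are at most $\exp(-U|x_i-x_j|^2/8)$. By (\ref{pack}), $\sum_{j\ne i}|d^1_j|\le C\varepsilon\Omega\chi$. Altogether,
$$
u(t)=e_i+K[\x]^{-1}(d^0+d^1)=e_i-\alpha Pe_i+O(\sqrt\varepsilon\chi)
$$
in the $\ell^2$-norm. By (\ref{chi}), $\|w(t)-w^i\|_2^2\le C\varepsilon\chi=C\min(\varepsilon,r/\Delta)$.
\end{proof}

\begin{Thm}\label{scattered}
There are $\varepsilon,c,C>0$ depending only on $d$ with the following property. Assume (\ref{mix}) and (\ref{flat}). Let the data be given by (\ref{data}), where each component of $f^*$ has squared $\mathcal H_K$-norm at most $1/(200\,\omega(\Delta))$. If $n\ge C\log(1/\Delta)$, then with probability at least $1-\exp(-cn)$ the linear representer theorem holds strictly in $\mathcal B_{K,2}$.
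\end{Thm}
\begin{proof}
Fix $\varepsilon<1/4$ so small that $\|P\|\le2$ and all $w^i$ and $w(t)$ have $\ell^2$-norm at most $1/20$.

We first cover the vectors $w(t)$ by at most $\Delta^{-C}$ balls of $\ell^1$-radius $1/10$, centered at vectors $w^i$ or $w(t)$. Note that $m\le C\Delta^{-d}$. If $r\le r_0:=c\Delta/m$, then $\|w(t)-w^i\|_1\le1/10$ by Lemma \ref{scat}. On $[r_0,\sqrt d]$ we have $0\le\omega'(r)\le\omega(r)/(2r)$ and $\Delta^C\le\omega(r)/\Omega\le\Delta^{-C}$. Hence
$$
w(t)=e_i+\frac{P(K_\x(t)-K_\x(x_i))}{\omega(|t-x_i|)}
$$
is $\Delta^{-C}$-Lipschitz into $\ell^1$ on the part of the Voronoi cell of $x_i$ where $r\ge r_0$. This yields the cover.

Put $z=P\y$, so that $v_j=z_j/\|z_j\|_2$. Each component $f_k^*$ satisfies $\|Pf_k^*(\x)\|_2^2\le2\Omega\|f_k^*\|_{\mathcal H_K}^2\le1/100$. So $Pf^*(\x)$ has Frobenius norm at most $\sqrt n/10$. The rows of $P$ have norm at least $19/20$. By ({\bf P2}), outside an event of probability $2m\exp(-cn)$, all $\|z_j\|_2\ge\sqrt n/2$. Then $v_j=\pi(z_j)$, where
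$$
\pi(\zeta)=\frac{\zeta}{\max(\|\zeta\|_2,\sqrt n/2)} .
$$
This map is odd and $2/\sqrt n$-Lipschitz.

For a center $w$ of the cover, the map $\xi\mapsto\sum_jw_j\pi((P\xi)_j)\in\bR^n$ is odd and $1/(5\sqrt n)$-Lipschitz. By ({\bf P1}), each coordinate has second moment at most $1/(25n)$. So the norm of this vector has mean at most $1/5$, and exceeds $0.39$ with probability at most $\exp(-cn)$. Replacing $P\xi$ by $z$ changes the vector by at most $1/100$. A union bound now shows that, outside an event of probability $\Delta^{-C}\exp(-cn)$,
$$
\Big\|\sum_jw_j(t)v_j\Big\|_2\le\frac12\quad\text{for all }t\notin\x .
$$
Then $\|Q(t)\|_2\le|1-\alpha|+\alpha/2<1$, since $0<\alpha<4/3$. Lemma \ref{cert}(i) applies.
\end{proof}

We close with two families of kernels. In each case the kernel is fixed while $m\to\infty$.

\begin{Cor}
Let the components of $f^*$ be uniformly bounded in $\mathcal H_K$. In each of the following cases, $n\ge C\log m$ tasks suffice for the linear representer theorem to hold strictly in $\mathcal B_{K,2}$, with probability tending to $1$.
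\begin{enumerate}
\item[(i)] The sampling points satisfy $h\le\rho\Delta$ for a fixed $\rho$, and $K(x,x')=\exp(-|x-x'|^\beta)$ with $0<\beta\le\beta_0(d,\rho)$.
\item[(ii)] The sampling points are drawn independently of each other and of the noise, from a density bounded above and below on $[0,1]^d$, and
$$
K(x,x')=1-\big(1+\log(1+|x-x'|^{-2})\big)^{-\beta},\qquad0<\beta\le\beta_0(d).
$$
\end{enumerate}
\end{Cor}
\begin{proof}
In both cases $\omega(\sqrt t)$ is a Bernstein function increasing from $0$ to $1$, which gives the representation in (\ref{mix}). For (ii) we use that $1+\log(1+1/t)=1+\int_0^1(t+\sigma)^{-1}d\sigma$ is a Stieltjes function, so its reciprocal is a Bernstein function \cite{SSV}. In both cases $r\omega'(r)\le2\beta\omega(r)$, so $\omega(r)/\sqrt r$ is nonincreasing when $\beta\le1/4$.

In (i), $h$ and $\Delta$ are comparable to $m^{-1/d}$, and $\omega(h/\varepsilon)/\omega(\varepsilon\Delta)\le(\rho/\varepsilon^2)^\beta$. In (ii), union bounds give $h\le m^{-1/(2d)}$ and $\Delta\ge m^{-3/d}$ with probability tending to $1$, and then the same ratio is at most $6^\beta+o(1)$. For small $\beta$ and large $m$, (\ref{flat}) holds. Since $\omega(\Delta)\to0$ and $\log(1/\Delta)=O(\log m)$, Theorem \ref{scattered} applies.
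\end{proof}

\end{document}
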